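\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\act}{\mathtt{act}}
\newcommand{\br}{\mathrm{br}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{Reward-Free RL with Kernel and Neural Function Approximations:\\ A Short Proof for MDPs and Markov Games}
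\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qiu, Ye, Wang and Yang proved that optimistic least-squares value iteration, with a kernel or a wide neural network, explores efficiently without rewards in MDPs and zero-sum Markov games. We give a short proof of their theorems, for the same algorithms and the same parameters. One backward induction shows that the value function of any exploration episode bounds the planning error. It replaces the optimism lemmas and the auxiliary control problems of the original analysis. The confidence bounds come from the scalar Azuma--Hoeffding inequality, with no self-normalized concentration. The neural case reduces to the kernel case without additive error terms. The resulting error bound is smaller than the original one by a factor of the horizon.
\end{abstract}

\section{Introduction}

In reward-free reinforcement learning (RL), an agent first gathers trajectories without seeing any reward. It is then handed a reward function and must find a good policy from the stored data alone \cite{jin-rf}. Qiu, Ye, Wang and Yang \cite{qiu} solved this problem when value functions are fitted by kernel ridge regression or by an overparameterized network. For kernels with fast spectral decay, their algorithms reach accuracy $\varepsilon$ after $\widetilde\cO(1/\varepsilon^2)$ episodes, both in Markov decision processes (MDPs) and in zero-sum Markov games.

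Their proof follows the plan used for linear MDPs in \cite{wang-rf}. It starts from a self-normalized inequality for martingales in a Hilbert space. It shows that planning is optimistic, and bounds the planning error by the value of an auxiliary control problem whose reward is the rescaled final bonus. It compares this problem with a further auxiliary problem for each episode, and shows that exploration is optimistic for each of those. Games need separate upper and lower estimates, and networks need every step to be repeated with an additive error. This leads to the following question:

\begin{center}
\emph{Can the same guarantees, for the same algorithms, be read off directly\\ from the value functions computed during exploration?}
\end{center}

\noindent\textbf{Contributions.} We show that they can. The main kernel theorem of \cite{qiu} and its version for games are proved together, in full, in Section~\ref{sec:kernelproof}. The two neural theorems follow in Section~\ref{sec:neuralproof}. There are three simplifications.

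First, the prescribed bonus exceeds the regression error by a fixed fraction of its size. The surplus accumulates in the exploration value function, which therefore dominates the planning error up to a constant (Lemma~\ref{lem:dom}). This single induction treats one or two players. It needs no auxiliary problem and no optimism lemma, and it saves a factor of the horizon $H$.

Second, the hypothesis of the theorem already pays for a net of a ball in the function space. We use this net both to round value functions and to supply test functions for the normal equations. Only scalar martingales remain, and one event covers both phases and both players (Lemma~\ref{lem:conf}).

Third, transitions preserve constant functions. This keeps the confidence width at least of order $K^{-1/2}$ throughout $K$ episodes. The error made by linearizing a wide network is then a small fraction of the bonus, so the kernel lemmas apply unchanged.

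\medskip
\noindent\textbf{Related Work.} The algorithms of \cite{qiu} build on \cite{wang-rf,yang}. From that line of work we keep the covering of value functions and the telescoping along trajectories \cite{jin-lin}, and the determinant identity for the information gain \cite{srinivas}.

The closest precedents for our induction are tabular. Kaufmann et al.\ \cite[Lemma~3]{kaufmann} and, for games, Liu et al.\ \cite{liu} design their exploration recursions to be error bounds for an empirical model. With function approximation, Chen et al.\ \cite[Appendix~D]{chen} save a factor $H^2$ in the sample complexity of \cite{wang-rf} by enlarging the exploration reward and truncating values. Sharper or more general results, using weighted regression, appear in \cite{hu,zhang}. Such a saving is thus known for modified algorithms. Our observation is that the unmodified recursion of \cite{qiu} is already an error bound of the tabular kind. Vakili et al.\ \cite{vakili} and Kayal et al.\ \cite{kayal} treat kernels with polynomial spectral decay, for which the bounds of \cite{qiu}, and ours, can be vacuous. They analyze different algorithms, which partition the domain or discard samples.

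Kernel confidence bounds for adaptive data usually rest on self-normalized inequalities \cite{abbasi,chowdhury,whitehouse}. Our use of a net and scalar martingales is in the spirit of least-squares analyses for general function classes \cite{russo,wang-gfa}. We control rounding errors by Cauchy--Schwarz, as is done for misspecification in \cite{zanette}.

\section{Preliminaries}

We write $\Pi[x]=\min\{\max\{x,0\},H\}$. Inequalities between functions hold pointwise. As in \cite{qiu}, the functions considered are taken to be measurable, and the maxima and equilibria used below are taken to exist.

\subsection{Markov Decision Process}

An episodic MDP has states $\cS$, actions $\cA$, horizon $H$, a fixed initial state $s_1$, and unknown transitions $\PP_h(\cdot\mid z)$ for $z\in\cZ=\cS\times\cA$. We put $\PP_hV(z)=\EE_{s'\sim\PP_h(\cdot\mid z)}V(s')$. The rewards $r_h:\cZ\to[0,1]$ are arbitrary and are hidden during exploration. As in \cite{qiu}, they do not depend on the exploration data. The expected total reward of a policy $\pi$ is $V_1^\pi(s_1,r)$, and its maximum over $\pi$ is $V_1^*(s_1,r)$.

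\subsection{Zero-Sum Markov Game}\label{sec:prelimgame}

In a game, a minimizing player also chooses an action $b\in\cB$, and $\cZ=\cS\times\cA\times\cB$. For policies $\pi,\nu$ of the two players and a bounded function $Q$ on $\cZ$, define
\begin{align*}
T^{\max}Q(s)&=\max_{a,b}Q(s,a,b),&
T^\dagger Q(s)&=\max_{\mu\in\Delta_\cA}\min_b\EE_{a\sim\mu}Q(s,a,b),\\
T^\pi_hQ(s)&=\min_b\EE_{a\sim\pi_h(s)}Q(s,a,b),&
T^\nu_hQ(s)&=\max_a\EE_{b\sim\nu_h(s)}Q(s,a,b),
\end{align*}
where $\Delta_\cA$ is the set of distributions on $\cA$. Each of these operators satisfies
\begin{equation}\label{eq:nonexp}
|TQ-TQ'|\le T^{\max}|Q-Q'|.
\end{equation}
For $T_h=T^\dagger$, $T^\pi_h$ or $T^\nu_h$, the Bellman recursion
\begin{equation}\label{eq:bellman}
U_{H+1}=0,\qquad U_h=T_h(r_h+\PP_hU_{h+1})
\end{equation}
gives, respectively, the Nash value $V_h^\dagger$ and the best-response values $V_h^{\pi,\br(\pi)}$ and $V_h^{\br(\nu),\nu}$. In each case $0\le r_h+\PP_hU_{h+1}\le H$. The quality of a policy pair is measured by
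\[
\Gap(\pi,\nu)=V_1^{\br(\nu),\nu}(s_1,r)-V_1^{\pi,\br(\pi)}(s_1,r)\le H.
\]
An MDP is a game with $|\cB|=1$, and its gap is $V_1^*(s_1,r)-V_1^\pi(s_1,r)$.

\subsection{Reproducing Kernel Hilbert Space}

Let $\ker(z,z')=\langle\phi(z),\phi(z')\rangle$, where $\phi$ maps $\cZ$ into the unit ball of a Hilbert space $\cH$. An element $g\in\cH$ acts as the function $g(z)=\langle g,\phi(z)\rangle$. The maximal information gain $\Gamma(K,\lambda;\ker)$ is the supremum of $\frac12\log\det(I+\cK/\lambda)$ over the Gram matrices $\cK$ of at most $K$ points, repetitions allowed. Let
\[
\cF_\lambda=\bigl\{z\mapsto\langle\phi(z),\Upsilon\phi(z)\rangle^{1/2}:0\preceq\Upsilon\preceq I/\lambda\bigr\}.
\]
Write $\cN(\cF,\epsilon)$ for the $\epsilon$-covering number of a class $\cF$ in the supremum norm. The complexity measure of \cite[Appendix~A]{qiu} is
\begin{equation}\label{eq:cover}
\cN_\infty(\varsigma;R,B)=\cN\bigl(\{g:\|g\|_\cH\le R\},\varsigma/2\bigr)\cdot\cN\bigl(\cF_\lambda,\varsigma/(2B)\bigr).
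\end{equation}

\subsection{Overparameterized Neural Network}

Here $\cZ$ lies in the unit sphere of $\RR^d$, and
\[
f(z;W)=\frac1{\sqrt{2m}}\sum_{i=1}^{2m}v_i\,\act(W_i^\top z),\qquad
\varphi(z;W)=\frac1{\sqrt{2m}}\bigl(v_i\,\act'(W_i^\top z)\,z\bigr)_{i\le 2m}.
\]
For $i\le m$, draw independent signs $v_i$ and weights $W_i^{(0)}\sim p_0=N(0,I_d/d)$. Set $v_{i+m}=-v_i$ and $W^{(0)}_{i+m}=W^{(0)}_i$, so that $f(\cdot;W^{(0)})=0$. Only $W$ is trained. The kernel $\ker_m(z,z')=\langle\varphi(z;W^{(0)}),\varphi(z';W^{(0)})\rangle$ has expectation
\[
\ker_{\rm ntk}(z,z')=z^\top z'\;\EE_{x\sim p_0}\bigl[\act'(x^\top z)\,\act'(x^\top z')\bigr].
\]
The regularity of the activation is left implicit in \cite{qiu}, which imports its network estimates from \cite{gao,yang}. We take $\act$ to be either the ReLU or any function with a bounded Lipschitz derivative, and we prove the estimates we need.

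\section{Single-Agent MDP Setting}

We recall the algorithms of \cite{qiu} and then state their guarantees. Let $z_h^k$ be the point of $\cZ$ visited at step $h$ of episode $k$. Both phases call one subroutine, the \emph{regression at $(h,k)$ with target $V:\cS\to[0,H]$}. From the pairs $(z_h^\tau,V(s_{h+1}^\tau))$ with $\tau<k$, it computes an estimate $f:\cZ\to[0,H]$ of $\PP_hV$, a width $\omega\ge0$, and the bonus $u=\min\{\beta\omega,H\}$.

\begin{algorithm}[ht]
\caption{Exploration phase \cite{qiu}}\label{alg:explore}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\For{$h=H,\dots,1$, starting from $V^k_{H+1}=0$,}
\State Obtain $f,u$ from the regression at $(h,k)$ with target $V^k_{h+1}$.
\State Set $Q_h^k=\Pi[f+u/H+u]$ and $V_h^k=T^{\max}Q_h^k$.
\EndFor
\State Play episode $k$ greedily with respect to $Q^k_1,\dots,Q^k_H$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
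\caption{Planning phase \cite{qiu}}\label{alg:plan}
\begin{algorithmic}[1]
\For{$h=H,\dots,1$, starting from $V_{H+1}=0$,}
\State Obtain $f,u$ from the regression at $(h,K+1)$ with target $V_{h+1}$.
\State Set $Q_h=\Pi[f+r_h+u]$ and $V_h=T^{\max}Q_h$, and let $\pi_h$ be greedy for $Q_h$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Kernel Function Approximation}

The \emph{ridge fit} $\hat f$ is the minimizer over $g\in\cH$ of
\begin{equation}\label{eq:ridge}
\sum_{\tau<k}\bigl[V(s_{h+1}^\tau)-g(z_h^\tau)\bigr]^2+\lambda\|g\|_\cH^2 .
\end{equation}
Let $\cK_h^k$ be the Gram matrix of $(z_h^\tau)_{\tau<k}$, and let $\psi(z)=(\ker(z,z_h^\tau))_{\tau<k}$. The regression returns $f=\Pi[\hat f]$ and $\omega=w_h^k$, where
\begin{equation}\label{eq:width}
w_h^k(z)^2=\lambda^{-1}\bigl[\ker(z,z)-\psi(z)^\top(\lambda I+\cK_h^k)^{-1}\psi(z)\bigr].
\end{equation}

\subsection{Neural Function Approximation}

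Let $\widehat W$ be a global minimizer of
\begin{equation}\label{eq:nnloss}
\sum_{\tau<k}\bigl[V(s_{h+1}^\tau)-f(z_h^\tau;W)\bigr]^2+\lambda\|W-W^{(0)}\|_2^2 ,
\end{equation}
and write $\hat\varphi=\varphi(\cdot;\widehat W)$. The regression returns
\[
f=\Pi[f(\cdot;\widehat W)],\qquad
\omega(z)^2=\hat\varphi(z)^\top\Bigl(\lambda I+\sum_{\tau<k}\hat\varphi(z_h^\tau)\hat\varphi(z_h^\tau)^\top\Bigr)^{-1}\hat\varphi(z).
\]

\subsection{Theoretical Results for Single-Agent MDP}

\noindent\textbf{Kernel Function Approximation.} The assumption and the parameters are those of \cite{qiu}.

\begin{assumption}\label{ass:kernel}
For all $h$ and all $V:\cS\to[0,H]$, we have $\PP_hV\in\cH$ and $\|\PP_hV\|_\cH\le R_QH$.
\end{assumption}

\begin{theorem}\label{thm:kernel}
Under Assumption~\ref{ass:kernel}, let $\lambda=1+1/K$, $\Gamma=\Gamma(K,\lambda;\ker)$, $R_K=2H\sqrt\Gamma$ and $N=\cN_\infty(H/K;R_K,2\beta)$. Suppose that
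\[
\beta^2\ge16H^2\bigl[R_Q^2+\log N+2\Gamma+6\log(2KH)+5\bigr].
\]
Then, for any reward $r$, with probability at least $1-(2K^2H^2)^{-1}$, Algorithms~\ref{alg:explore} and~\ref{alg:plan} return a policy with
\[
V_1^*(s_1,r)-V_1^\pi(s_1,r)\le200\,\beta H\sqrt{(\Gamma+1)/K}.
\]
\end{theorem}

This implies the bound $\cO(\beta H^2\sqrt{(\Gamma+\log(KH))/K})$ of \cite{qiu}. For a kernel with $\gamma$ nonzero eigenvalues, the estimates $\beta=\widetilde\cO(\gamma H)$ and $\Gamma=\widetilde\cO(\gamma)$ recorded there give $\widetilde\cO(H^4\gamma^3/\varepsilon^2)$ episodes in place of $\widetilde\cO(H^6\gamma^3/\varepsilon^2)$. The radius $R_K$ is the one in the statement of \cite{qiu}. The norm estimate in that paper's appendix gives the larger radius $2H\sqrt{K\Gamma}$, which we shall not need.

\medskip
\noindent\textbf{Neural Function Approximation.} Fix any constant $C\ge\max\{1,\sup|\act'|^2\}$. As in \cite{qiu}, the covering number now refers to the normalized features $\varphi(\cdot;W^{(0)})/\sqrt C$ and the parameter $\lambda/C$.

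\begin{assumption}\label{ass:neural}
For all $h$ and all $V:\cS\to[0,H]$, there is $\alpha:\RR^d\to\RR^d$ with $\sup_x\|\alpha(x)\|_2\le R_QH/\sqrt d$ and $\PP_hV(z)=\EE_{x\sim p_0}[\act'(x^\top z)\,z^\top\alpha(x)]$.
\end{assumption}

\begin{theorem}\label{thm:neural}
Under Assumption~\ref{ass:neural}, let $\lambda=C(1+1/K)$, $\Gamma=\Gamma(K,\lambda;\ker_m)$, $R_K=H\sqrt K$ and $N=\cN_\infty(H/K;R_K,2\beta)$. Suppose that $m\ge\max\{3,c_0K^{16}H^2\log m\}$ and
\[
\beta^2\ge8H^2\bigl[R_Q^2(1+\sqrt{\lambda/d})^2+4\Gamma+4\log N+12\log(2KH)+10\bigr].
\]
Then the bound of Theorem~\ref{thm:kernel} holds for the neural algorithms with probability at least $1-(2K^2H^2)^{-1}-m^{-2}$. The constant $c_0$ depends only on $\act$ and, for the ReLU, on $d$.
\end{theorem}

The corresponding theorem of \cite{qiu} asks for $m=\Omega(K^{19}H^{14}\log^3m)$, and its bound has an additional term that depends on $m$. For the ReLU we compare the two conditions on $m$ with $d$ fixed, as in \cite{yang}.

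\section{Zero-Sum Markov Game Setting}

\subsection{Kernel and Neural Function Approximations}

The players explore by running Algorithm~\ref{alg:explore} with joint actions $(a,b)$. The planning phase of \cite{qiu} runs two recursions, one for each sign, starting from $V^\pm_{H+1}=0$. With $f^\pm,u^\pm$ from the regression at $(h,K+1)$ with target $V^\pm_{h+1}$, it sets
\[
Q_h^\pm=\Pi[f^\pm+r_h\pm u^\pm],\qquad V_h^\pm=T^\dagger Q_h^\pm .
\]
The output $\pi_h(s)$ is the first player's strategy in an equilibrium of $Q_h^+(s,\cdot,\cdot)$, and $\nu_h(s)$ is the second player's strategy in an equilibrium of $Q_h^-(s,\cdot,\cdot)$. Hence
\begin{equation}\label{eq:equil}
V_h^+=T^\dagger Q_h^+=T_h^\pi Q_h^+,\qquad V_h^-=T^\dagger Q_h^-=T_h^\nu Q_h^- .
\end{equation}

\subsection{Theoretical Results for Zero-Sum Markov Game}

\begin{theorem}\label{thm:kernelgame}
Under the hypotheses of Theorem~\ref{thm:kernel} with $z=(s,a,b)$, for any reward $r$, with probability at least $1-(2K^2H^2)^{-1}$,
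\[
\Gap(\pi,\nu)\le200\,\beta H\sqrt{(\Gamma+1)/K}.
\]
\end{theorem}

\begin{theorem}\label{thm:neuralgame}
Under the hypotheses of Theorem~\ref{thm:neural} with $z=(s,a,b)$, the same bound holds for the neural algorithms with probability at least $1-(2K^2H^2)^{-1}-m^{-2}$.
\end{theorem}

The game theorems of \cite{qiu} have larger logarithms in their conditions on $\beta$ (we read the unspecified $\delta$ in the neural one as $(2K^2H^2)^{-1}$), so they follow from these. When $|\cB|=1$, the recursion with sign $+$ is Algorithm~\ref{alg:plan}. It therefore suffices to prove Theorems~\ref{thm:kernelgame} and~\ref{thm:neuralgame}.

\section{Theoretical Analysis}

We use the Azuma--Hoeffding inequality in the following form. Let $(\xi_t)$ be finitely many martingale differences, each lying conditionally in an interval of length $H$, and let $(a_t)$ be predictable. For constants $A,x>0$,
\begin{equation}\label{eq:azuma}
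\Pr\Bigl(\sum_ta_t^2\le A\ \text{ and }\ \sum_ta_t\xi_t>H\sqrt{Ax/2}\Bigr)\le e^{-x}.
\end{equation}
Indeed, Hoeffding's lemma gives $\EE\exp(c\sum a_t\xi_t-c^2H^2\sum a_t^2/8)\le1$, and we apply Markov's inequality with $c=\sqrt{8x/A}/H$.

\subsection{Proofs of Theorem~\ref{thm:kernel} and Theorem~\ref{thm:kernelgame}}\label{sec:kernelproof}

Put $\rho=\sqrt2R_QH$, $L=2\log N+4\log(2KH)$ and $\delta=(2KH)^{-2}$. If $K<\beta^2$, the claimed bound exceeds $H$ and there is nothing to prove. By the condition on $\beta$, we may thus assume
\begin{equation}\label{eq:beta}
K\ge\beta^2\ge8\,(\rho^2+H^2L+15H^2).
\end{equation}

\medskip
\noindent\textbf{Widths.} Give $\cH$ the inner product
\[
\langle g,g'\rangle_{h,k}=\lambda\langle g,g'\rangle+\sum_{\tau<k}g(z_h^\tau)g'(z_h^\tau)=:\langle g,\Lambda g'\rangle .
\]
By the Woodbury identity, \eqref{eq:width} equals $\langle\phi(z),\Lambda^{-1}\phi(z)\rangle$. Hence $w_h^k\in\cF_\lambda$ and
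\begin{equation}\label{eq:dual}
w_h^k(z)=\sup_{g\ne0}\frac{|g(z)|}{\|g\|_{h,k}} .
\end{equation}
In particular $w_h^k\le1$, and $w_h^k$ is nonincreasing in $k$. Also by \eqref{eq:width}, the Schur complement of $I+\cK_h^k/\lambda$ in $I+\cK_h^{k+1}/\lambda$ is $1+w_h^k(z_h^k)^2$. Therefore
\begin{equation}\label{eq:det}
\prod_{k=1}^K\bigl(1+w_h^k(z_h^k)^2\bigr)=\det(I+\cK_h^{K+1}/\lambda)\le e^{2\Gamma}.
\end{equation}
The constant function $1=\PP_h1$ has $\|1\|_{h,k}^2\le\rho^2+K\le9K/8$, so $(w_h^k)^2\ge8/(9K)$ by \eqref{eq:dual}. Then \eqref{eq:det} gives $e^{2\Gamma}\ge17/9>e^{1/2}$, and so $R_K\ge H$.

\medskip
\noindent\textbf{Nets.} Since $R_K\ge H$, definition \eqref{eq:cover} provides, after rescaling, a $1/(2K)$-net $\cG$ of the unit ball of $\cH$ and an $H/(4\beta K)$-net $\cW$ of $\cF_\lambda$ with $|\cG||\cW|\le N$. Let $\cV_{H+1}=\{0\}$. For $h\le H$, let $\cV_h$ consist of the functions
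\begin{equation}\label{eq:forms}
T^{\max}\Pi[f+u/H+u],\qquad T^\dagger\Pi[f+r_h+u],\qquad T^\dagger\Pi[f+r_h-u],
\end{equation}
where $f=\Pi[H\sqrt K\,g]$ and $u=\min\{\beta w,H\}$ for some $(g,w)\in\cG\times\cW$. These sets have at most $3N$ elements and do not depend on the data.

Comparison with $g=0$ in \eqref{eq:ridge} shows that every ridge fit has $\|\hat f\|_\cH\le H\sqrt K$. Rounding to the nets thus moves $\Pi[\hat f]$ by at most $H/(2\sqrt K)$, and $\min\{\beta w_h^k,H\}$ by at most $H/(4K)$. By \eqref{eq:nonexp}, any function $V$ built as in \eqref{eq:forms} from a ridge fit and a width $w_h^k$ satisfies
\begin{equation}\label{eq:round}
\min_{V'\in\cV_h}\|V-V'\|_\infty\le H/\sqrt K.
\end{equation}

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, the following holds for all $h\le H$ and $k\le K+1$. Let $V:\cS\to[0,H]$, $V'\in\cV_{h+1}$ and $p\in\cH$ satisfy
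\[
\sqrt\lambda\,\|p\|_\cH\le\rho,\qquad\|V-V'\|_\infty+\|p-\PP_hV'\|_\infty\le3H/\sqrt K .
\]
Then the ridge fit at $(h,k)$ with target $V$ satisfies $|\hat f-p|\le\frac23\beta w_h^k$.
\end{lemma}

\begin{proof}
Write $z_\tau=z_h^\tau$ and $\xi_\tau=V'(s_{h+1}^\tau)-\PP_hV'(z_\tau)$, and let all sums run over $\tau<k$. For fixed $h$ and $V'$, the $\xi_\tau$ are martingale differences and the $z_\tau$ are predictable. By \eqref{eq:azuma} and a union bound, outside an event of probability $3N^2KHe^{-L}\le\delta$, all $h$, $k$, $V'\in\cV_{h+1}$ and $g'\in\cG$ satisfy
\begin{equation}\label{eq:event}
\sum g'(z_\tau)^2\le2\quad\Longrightarrow\quad\sum\xi_\tau g'(z_\tau)\le H\sqrt L .
\end{equation}

Take any $g$ with $\|g\|_{h,k}\le1$. It lies in the unit ball of $\cH$, so it is within $1/(2K)$ of some $g'\in\cG$, and $\sum g'(z_\tau)^2\le(1+1/(2\sqrt K))^2\le2$. Since $|\xi_\tau|\le H$, \eqref{eq:event} gives $\sum\xi_\tau g(z_\tau)\le H\sqrt L+H/2$.

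By hypothesis, $V(s_{h+1}^\tau)-p(z_\tau)=\xi_\tau+e_\tau$ with $|e_\tau|\le3H/\sqrt K$. The normal equations of \eqref{eq:ridge} read $\langle\hat f,g\rangle_{h,k}=\sum V(s_{h+1}^\tau)g(z_\tau)$. With Cauchy--Schwarz, they give
\[
\langle\hat f-p,g\rangle_{h,k}
=\sum\xi_\tau g(z_\tau)+\sum e_\tau g(z_\tau)-\lambda\langle p,g\rangle
\le\bigl(H\sqrt L+H/2\bigr)+3H+\rho .
\]
Take the supremum over $g$ and use \eqref{eq:beta}:
\[
\|\hat f-p\|_{h,k}^2\le3\,(H^2L+13H^2+\rho^2)\le\tfrac38\beta^2\le(\tfrac23\beta)^2 .
\]
The claim follows from \eqref{eq:dual}.
\end{proof}

Call a regression at $(h,k)$ with target $V$ \emph{accurate} if its output satisfies
\begin{equation}\label{eq:acc}
|f-\PP_hV|+\beta|\omega-w_h^k|\le\tfrac34\beta w_h^k .
\end{equation}
For kernels the second term vanishes. Apply Lemma~\ref{lem:conf} with $p=\PP_hV$ and with $V'$ from \eqref{eq:round}. Since clipping does not increase the distance to $\PP_hV$, all regressions of both phases are accurate with probability at least $1-\delta$. The rest of the proof uses the regressions only through \eqref{eq:acc}.

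\begin{lemma}\label{lem:dom}
Suppose that all regressions are accurate. Then $\Gap(\pi,\nu)\le28\,V_1^k(s_1)$ for every $k\le K$.
\end{lemma}

\begin{proof}
In exploration, $f\ge0$ and \eqref{eq:acc} give
\begin{equation}\label{eq:surplus}
Q_h^k\ge\min\{H,f+\beta\omega\}\ge\min\bigl\{H,\ \PP_hV_{h+1}^k+\tfrac14\beta w_h^k\bigr\}.
\end{equation}
Fix one of the four representations $V_h^\pm=T_hQ_h^\pm$ in \eqref{eq:equil}, and let $U$ solve \eqref{eq:bellman} with the same operators. We claim that $|V_h^\pm-U_h|\le7V_h^k$. Both sides vanish at step $H+1$. Assume the claim at step $h+1$. Since $r_h+\PP_hU_{h+1}$ takes values in $[0,H]$,
\begin{align*}
|Q_h^\pm-(r_h+\PP_hU_{h+1})|
&\le\min\bigl\{H,\ |f^\pm-\PP_hV_{h+1}^\pm|+u^\pm+\PP_h|V_{h+1}^\pm-U_{h+1}|\bigr\}\\
&\le\min\bigl\{H,\ \tfrac74\beta w_h^{K+1}+7\,\PP_hV_{h+1}^k\bigr\}\\
&\le7Q_h^k .
\end{align*}
The second line uses \eqref{eq:acc}. The third uses $w_h^{K+1}\le w_h^k$ and \eqref{eq:surplus}. Now \eqref{eq:nonexp} gives the claim at step $h$.

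The four cases of the claim say that consecutive terms of
\[
V_1^{\br(\nu),\nu},\quad V_1^-,\quad V_1^\dagger,\quad V_1^+,\quad V_1^{\pi,\br(\pi)}
\]
differ by at most $7V_1^k$. Add these four bounds at $s_1$.
\end{proof}

\begin{lemma}\label{lem:sum}
Outside an event of probability at most $\delta$, if all regressions are accurate then
\[
\sum_{k=1}^KV_1^k(s_1)\le\beta H\sqrt K\,(7\sqrt\Gamma+1).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:acc}, $Q_h^k\le f+2\beta\omega\le\PP_hV_{h+1}^k+\frac72\beta w_h^k$. Greedy play gives $V_h^k(s_h^k)=Q_h^k(z_h^k)$. Telescoping over $h$ and summing over $k$,
\[
\sum_kV_1^k(s_1)\le\tfrac72\beta\sum_{h,k}w_h^k(z_h^k)+\sum_{h,k}\bigl[\PP_hV_{h+1}^k(z_h^k)-V_{h+1}^k(s_{h+1}^k)\bigr].
\]
Since $x\le2\log(1+x)$ on $[0,1]$, \eqref{eq:det} gives $\sum_kw_h^k(z_h^k)^2\le4\Gamma$. By Cauchy--Schwarz, the first term is at most $7\beta H\sqrt{K\Gamma}$. The second is a sum of $KH$ martingale differences, because $V_{h+1}^k$ is computed before episode $k$. By \eqref{eq:azuma}, it is at most $H\sqrt{KH\log(2KH)}\le\beta H\sqrt K$ with probability at least $1-\delta$.
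\end{proof}

Average Lemma~\ref{lem:dom} over $k$ and apply Lemma~\ref{lem:sum}. With probability at least $1-2\delta=1-(2K^2H^2)^{-1}$,
\begin{equation}\label{eq:final}
\Gap(\pi,\nu)\le28\,\beta H\,(7\sqrt\Gamma+1)/\sqrt K\le200\,\beta H\sqrt{(\Gamma+1)/K}.
\end{equation}
This proves Theorems~\ref{thm:kernel} and~\ref{thm:kernelgame}. \qed

\subsection{Proofs of Theorem~\ref{thm:neural} and Theorem~\ref{thm:neuralgame}}\label{sec:neuralproof}

We only have to verify \eqref{eq:acc}. First rescale the parameters:
\[
\theta=\sqrt C\,(W-W^{(0)}),\qquad F(z;\theta)=f(z;W),\qquad\phi_\theta=\varphi(\cdot;W)/\sqrt C .
\]
Then $\|\phi_\theta(z)\|_2\le1$. In these coordinates the regularization parameter is $1+1/K$, which we now call $\lambda$. The algorithm and $\Gamma$ are unchanged. Take $\cH=\RR^{2md}$ with feature map $\phi=\phi_0$, and put
\[
\rho=R_QH\bigl(1+\sqrt{C\lambda/d}\bigr),\qquad\epsilon=10^{-3}K^{-5/2},\qquad\eta=H/(7\sqrt K).
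\]
The next lemma concerns only the initial weights. It is proved in Appendix~\ref{app:init}.

\begin{lemma}\label{lem:init}
With probability at least $1-m^{-2}$, both of the following hold.
\begin{itemize}
\item[(a)] $\|\phi_\theta(z)-\phi(z)\|_2\le\epsilon$ for all $z\in\cZ$ and all $\|\theta\|_2\le H\sqrt K$.
\item[(b)] For all $h$ and $V:\cS\to[0,H]$, some $p\in\cH$ has $\sqrt\lambda\|p\|_2\le\rho$ and $\|p-\PP_hV\|_\infty\le\epsilon\rho$.
\end{itemize}
\end{lemma}

Condition on such an initialization. As before we may assume \eqref{eq:beta}, and now $R_K\ge H$ holds by definition. So \eqref{eq:dual}--\eqref{eq:round} and Lemma~\ref{lem:conf} apply to the ridge fits $\hat f$ and the widths $w_h^k$ associated with $\phi$.

\begin{lemma}\label{lem:lin}
Let $(f,\omega)$ be the output of a neural regression at $(h,k)$, and let $\hat f$ be the ridge fit with the same target. Then $|f-\Pi[\hat f]|\le\eta$ and $\beta|\omega-w_h^k|\le\eta$.
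\end{lemma}

\begin{proof}
Let $J(\theta)$ and $J_0(\theta)$ be the square roots of the objectives \eqref{eq:nnloss} and \eqref{eq:ridge}. Both are at most $H\sqrt K$ at $0$, so their minimizers $\hat\theta$ and $\hat f$ lie in the ball of radius $H\sqrt K$. On this ball, (a) and $F(z;\theta)=\int_0^1\langle\theta,\phi_{t\theta}(z)\rangle\,dt$ give
\[
|F(z;\theta)-\langle\theta,\phi(z)\rangle|\le\epsilon H\sqrt K,\qquad\text{and hence}\qquad|J-J_0|\le\epsilon HK .
\]
Thus $J_0(\hat\theta)\le J_0(\hat f)+2\epsilon HK$. Since $J_0^2$ is quadratic and is minimized at $\hat f$,
\[
\|\hat\theta-\hat f\|_{h,k}^2=J_0(\hat\theta)^2-J_0(\hat f)^2\le4\epsilon H^2K^{3/2}+4\epsilon^2H^2K^2\le H^2/(100K).
\]
So $|F(z;\hat\theta)-\hat f(z)|\le\epsilon H\sqrt K+H/(10\sqrt K)\le\eta$, which gives the first claim.

As in \eqref{eq:dual}, $\omega(z)$ and $w_h^k(z)$ are the values at $\theta=\hat\theta$ and $\theta=0$ of
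\[
\sup_{\|g\|_2=1}\frac{|\langle g,\phi_\theta(z)\rangle|}{\bigl(\lambda+\sum_{\tau<k}\langle g,\phi_\theta(z_h^\tau)\rangle^2\bigr)^{1/2}} .
\]
The two numerators are at most $1$ and differ by at most $\epsilon$. The two denominators are at least $1$ and differ by at most $\epsilon\sqrt K$. Hence $\beta|\omega-w_h^k|\le2\epsilon\beta\sqrt K\le2\epsilon K\le\eta$.
\end{proof}

Consider any regression made by the algorithms, at $(h,k)$ with target $V$. By Lemma~\ref{lem:lin} and \eqref{eq:round}, $V$ is within $H/\sqrt K+3\eta$ of some $V'\in\cV_{h+1}$. Take $p$ from Lemma~\ref{lem:init}(b). Since $\epsilon\rho\le\epsilon\sqrt K\le\eta$,
\[
\|V-V'\|_\infty+\|p-\PP_hV'\|_\infty\le2H/\sqrt K+7\eta=3H/\sqrt K .
\]
On the event of Lemma~\ref{lem:conf}, a second use of Lemma~\ref{lem:lin} therefore gives
\[
|f-\PP_hV|+\beta|\omega-w_h^k|\le\tfrac23\beta w_h^k+3\eta .
\]
To absorb $3\eta$, apply Lemma~\ref{lem:init}(b) to $V\equiv1$. The resulting $p$ has $|p-1|\le10^{-3}$ and $\|p\|_{h,k}^2\le K/8+1.003K$. By \eqref{eq:dual}, $w_h^k\ge0.9/\sqrt K$. Since $\beta\ge10H$ by \eqref{eq:beta}, we get $3\eta\le\frac1{12}\beta w_h^k$.

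So all regressions are accurate with conditional probability at least $1-\delta$. Lemmas~\ref{lem:dom} and~\ref{lem:sum} give \eqref{eq:final} again, which proves Theorems~\ref{thm:neural} and~\ref{thm:neuralgame}. \qed

\section{Conclusion}

The four guarantees of \cite{qiu} follow from one confidence bound, one induction and one telescoping sum. The proof also shows which parts of the algorithms matter. It never benefits from the exploration reward $u/H$ or from the planning bonus. If either is deleted, and \eqref{eq:forms} is changed to match, the same bounds hold.

\appendix

\section{Proof of Lemma~\ref{lem:init}}\label{app:init}

This appendix is needed only for the neural theorems. Let $x_i=W_i^{(0)}$ for $i\le m$. For a class of functions $g$ on $\RR^d$, let $\mathfrak R=\EE\sup_g|m^{-1}\sum_i\sigma_ig(x_i)|$, where the $\sigma_i$ are independent uniform signs. We use three textbook facts \cite[Chapters 4 and 5]{wainwright}.
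\begin{itemize}
\item[(i)] If the class is bounded by $b$, then with probability at least $1-m^{-2}$ all its empirical means are within $2\mathfrak R+2b\sqrt{(\log m)/m}$ of their expectations.
\item[(ii)] Composition with an $\ell$-Lipschitz function vanishing at $0$ multiplies $\mathfrak R$ by at most $2\ell$.
\item[(iii)] The indicators of a class of sets of VC dimension $v$ have $\mathfrak R=\cO(\sqrt{v/m})$.
\end{itemize}

\noindent\textbf{Part (a) and the kernel.} We show that, with probability at least $1-m^{-2}$,
\begin{equation}\label{eq:init}
\|\ker_m-\ker_{\rm ntk}\|_\infty\le\epsilon^2,\qquad
D:=\frac1{2m}\sum_{i=1}^{2m}\bigl|\act'(z^\top W_i)-\act'(z^\top W_i^{(0)})\bigr|^2\le\epsilon^2
\end{equation}
for all $z$ and all $\|W-W^{(0)}\|_2\le H\sqrt K$. Since $C\ge1$, the second bound implies (a).

Suppose first that $\act'$ is bounded and Lipschitz. Then $D=\cO(H^2K/m)$ always. The class $\{x\mapsto x^\top z\}$ has $\mathfrak R\le\EE\|m^{-1}\sum_i\sigma_ix_i\|_2\le m^{-1/2}$. By (ii), the class $\{\act'(x^\top z)\}$ has $\mathfrak R=\cO(m^{-1/2})$; the constant $\act'(0)$ contributes at most $|\act'(0)|m^{-1/2}$. By (ii) again and $4ab=(a+b)^2-(a-b)^2$, the same holds for the products $\act'(x^\top z)\act'(x^\top z')$. So (i) bounds the kernel error by $\cO(\sqrt{(\log m)/m})$.

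For the ReLU, apply (i) and (iii) to intersections of two half-spaces, which have VC dimension $\cO(d)$. Their empirical frequencies are all within $\Delta=\cO(\sqrt{(d+\log m)/m})$ of their probabilities, so the kernel error is at most $\Delta$. To bound $D$ we count sign changes, as in \cite{du}. For any $t>0$, neuron $i$ contributes only if $|z^\top W_i^{(0)}|\le t$ or $\|W_i-W_i^{(0)}\|_2>t$. The slab $\{x:|x^\top z|\le t\}$ has probability at most $t\sqrt d$. With $t=(H^2K/m)^{1/3}$ we get
\[
D\le t\sqrt d+\Delta+\frac{H^2K}{2mt^2}\le(\sqrt d+1)(H^2K/m)^{1/3}+\Delta .
\]
In both cases, $m\ge c_0K^{16}H^2\log m$ makes these errors at most $\epsilon^2=10^{-6}K^{-5}$ when $c_0$ is large enough.

\medskip
\noindent\textbf{Part (b).} This is a deterministic consequence of \eqref{eq:init}, so it holds for all $V$ at once. Put $q=\PP_hV$, $R=R_QH/\sqrt d$ and $\varphi_0=\varphi(\cdot;W^{(0)})$. Fix points $z_1,\dots,z_n$ and $\mu\in\RR^n$ with $\|\mu\|_1\le1$. Assumption~\ref{ass:neural}, Cauchy--Schwarz and \eqref{eq:init} give
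\[
\sum_j\mu_jq(z_j)\le R\Bigl(\sum_{i,j}\mu_i\mu_j\ker_{\rm ntk}(z_i,z_j)\Bigr)^{1/2}
\le R\,\Bigl\|\sum_j\mu_j\varphi_0(z_j)\Bigr\|_2+R\epsilon .
\]
Equivalently,
\[
\max_{\|\mu\|_1\le1}\ \min_{\|y\|_2\le R}\ \sum_j\mu_j\bigl[q(z_j)-\langle y,\varphi_0(z_j)\rangle\bigr]\le R\epsilon .
\]
The sum is affine in each variable, and both sets are convex and compact, so the minimax theorem lets us exchange the maximum and the minimum. Hence some $y$ with $\|y\|_2\le R$ has $|q(z_j)-\langle y,\varphi_0(z_j)\rangle|\le R\epsilon$ for all $j$. These conditions are closed and the ball is compact, so a single $y$ works for all $z\in\cZ$. Take $p=\sqrt C\,y$. Then $\sqrt\lambda\|p\|_2\le\sqrt{C\lambda}\,R\le\rho$ and $\|p-q\|_\infty\le R\epsilon\le\rho\epsilon$. \qed

\end{document}
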